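\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Dominance Move Beyond Two Objectives:\\ A Subexponential Exact Algorithm and Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
The dominance move (DoM) of a solution set $P$ to a solution set $Q$ is the least total Manhattan distance that the points of $P$ must travel in order to weakly dominate $Q$. Li and Yao calculated it in $O(N\log N)$ time for two objectives, where $N=|P|+|Q|$, and asked for an efficient method for three or more. We determine the complexity of this problem for every fixed number of objectives. For three objectives, we give a deterministic exact algorithm that takes $2^{O(\sqrt{|Q|})}|P|$ time and polynomial space. We also show that this case is strongly NP-hard, and that time $2^{o(\sqrt N)}$ is impossible under the exponential time hypothesis. For four or more objectives, the optimal running time under the same hypothesis is $2^{\Theta(N)}$, and approximation within some constant factor is NP-hard. The algorithm rests on a property of optimal moves in three objectives: after the usual removal of dominated points, no point of $Q$ is weakly dominated by more than nine moved points.

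\medskip
\noindent\textbf{Keywords:} multiobjective optimization, dominance move, exact algorithms, planar separators

\section{Introduction}

A multiobjective optimizer returns a set of trade-off solutions, and the sets returned by two optimizers are seldom ordered by Pareto dominance. They are therefore compared through numerical quality measures \cite{Zitzler}. Such a measure is useful only as far as its value can be calculated.

Li and Yao \cite{LiYao} introduced the dominance move (DoM), which is the effort one set needs to catch up with another. It respects Pareto dominance and uses no reference point or parameter. Their main result is an exact $O(N\log N)$ algorithm for two objectives. They showed by an example that its grouping rule fails for three objectives, and left the calculation for three or more objectives open. Lopes, Martins and Wanner \cite{Assign} later formulated DoM as an assignment problem. With Deb, they developed a mixed-integer program \cite{MIP}, a clustering heuristic \cite{Approx} and, recently, a more compact program \cite{Compact}.

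These methods solve many practical instances, and polynomial growth of the running time has been reported for the mixed-integer program (see \cite{Approx}). As far as we know, however, neither a subexponential worst-case bound nor a hardness proof has been given for DoM with a fixed number of objectives greater than two.

In this paper, we give both. Let $n=|P|$, $l=|Q|$ and $N=n+l$. For three objectives, we calculate DoM exactly in $2^{O(\sqrt l)}n$ time (Theorem~\ref{thm:time}). We then prove that this case is strongly NP-hard and needs more than $2^{o(\sqrt N)}$ time under the exponential time hypothesis, ETH (Theorem~\ref{thm:three}). Thus the biobjective theorem has no polynomial-time extension unless $\mathrm P=\mathrm{NP}$, and under ETH our extension is optimal up to the constant in the exponent. From four objectives on, ETH rules out even $2^{o(N)}$ time, and there is no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:four}).

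Section~2 fixes the terminology and discusses earlier work. Section~3 studies the structure of optimal moves. Section~4 presents the algorithm, Section~5 proves the lower bounds, and Section~6 concludes.

\section{Preliminaries and Related Work}

We first recall the measure and its basic properties, and then review the techniques on which we build.

\subsection{Terminology}

All $m$ objectives are maximized; negating the coordinates gives the convention of \cite{LiYao}. The $j$th coordinate of $x\in\mathbb R^m$ is $x^j$. We write $x\le y$, and say that $y$ \emph{covers} (weakly dominates) $x$, if $x^j\le y^j$ for all $j$. A set is \emph{nondominated} if none of its points covers another. The coordinatewise maximum and minimum are $x\vee y$ and $x\wedge y$, and $x^+=x\vee0$. The \emph{ideal point} $I_R$ of a finite nonempty set $R$ is its coordinatewise maximum. We put $d(p,q)=\|(q-p)^+\|_1$.

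\begin{definition}[\cite{LiYao}]
For finite sets $P\ne\emptyset$ and $Q$, the dominance move $D(P,Q)$ is the minimum of $\sum_{p\in P}\|p'-p\|_1$ over all choices of new positions $p'$ that together cover every point of $Q$.
\end{definition}

For $X\subseteq Q$, we abbreviate $D(P,X)$ to $D(X)$. A \emph{move} is a pair $(p,z)$ with \emph{origin} $p\in P$ and \emph{target} $z\ge p$. Its length is $\|z-p\|_1$. A \emph{plan} for $X$ is a finite family of moves whose targets cover all points of $X$; an origin may be used more than once. For $R\subseteq Q$, let
\[
c(R)=\min_{p\in P}d(p,I_R),\qquad c(\emptyset)=0 .
\]
The following facts are essentially in \cite{LiYao}.

\begin{proposition}\label{prop:basic}
$D(X)$ is the least total length of a plan for $X$. It is also the least value of $\sum_t c(R_t)$ over all families of subsets of $Q$ whose union contains $X$. In particular, $D(R)\le c(R)$ and $D(X\cup Y)\le D(X)+D(Y)$.
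\end{proposition}

\begin{proof}
Decreasing a coordinate of a point of $P$ never helps. Two moves $(p,z)$ and $(p,z')$ can be replaced by $(p,z\vee z')$ without increasing the total length. Finally, $c(R)$ is the length of a shortest single move that covers $R$.
\end{proof}

Deleting a point of $Q$ that is covered by a point of $P$, or by another point of $Q$, does not change $D(P,Q)$. We call $Q$ \emph{reduced} if it has no such point. Our upper bounds count additions, subtractions and comparisons of objective values at unit cost. ETH is the hypothesis that, for some $\delta>0$, 3-SAT with $s$ variables cannot be solved in $O(2^{\delta s})$ time.

\subsection{Related Work}

By Proposition~\ref{prop:basic}, DoM is a weighted problem of covering points by orthants. Marx and Pilipczuk \cite{MP} solved planar covering problems with $k$ objects in $N^{O(\sqrt k)}$ time by guessing a separator in the Voronoi diagram of an unknown optimal solution. Bringmann, Cabello and Emmerich \cite{BCE} obtained such a bound, and NP-hardness, for triobjective hypervolume subset selection. Mustafa, Raman and Ray \cite{MRR} shrank the objects of a cover to disjoint cores before separating them, which gives quasi-polynomial approximation schemes for weighted covering.

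We also guess a separator of a shrunken optimal solution. Naming each object on the separator independently would cost $\Theta(\log l)$ bits per object and lead to an exponent of order $\sqrt l\log l$. We remove the logarithm by describing each object relative to its predecessor, and this is where the bounded overlap of optimal moves is needed. Separators with logarithmic prices were used to a similar end, for intersection graphs of fat objects, by de Berg et al.\ \cite{deBerg}.

Two of our tools are classical. The planar graph of a nondominated set in $\mathbb R^3$ goes back to Schnyder \cite{Schnyder89}; see also \cite{EFKU}. The separator lemma in Section~4 is a variant, with vertex prices as in \cite{Djidjev}, of the circle packing argument of Miller et al.\ \cite{MTTV} in the form given by Har-Peled \cite{HarPeled}. We include proofs of the versions that we need.

\section{The Structure of Optimal Moves}

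In this section and the next, $m=3$. We assume that $Q$ is reduced and that $X\subseteq Q$ has $k\ge1$ points. The first result limits the overlap in an optimal plan.

\begin{theorem}\label{thm:nine}
In an optimal plan for $X$, every point of $X$ is covered by the targets of at most nine moves.
\end{theorem}

\begin{proof}
Fix $q\in X$. No point of $P$ covers $q$, so each move $(p,z)$ with $z\ge q$ has $p^j<q^j\le z^j$ for some $j$. By symmetry, it suffices to show that at most three moves satisfy $z\ge q$ and $p^1<q^1$.

Suppose that there are at least four. For $j=1,2,3$, choose among them a move whose target $z_j$ has the largest $j$th coordinate. These choices may coincide. Let $(p,z)$ be one of the moves not chosen.

First suppose that $z_1^2\le z^2$ and $z_1^3\le z^3$. Raise $z^1$ to $z_1^1$ and delete the move to $z_1$. The new $z$ covers $z_1$, so this is still a plan. The added length is at most $z_1^1-q^1$, and the deleted move is strictly longer than that. This contradicts optimality.

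Otherwise, by the symmetry between objectives 2 and 3, we may assume that $z_1^2>z^2$. Take $\varepsilon>0$ such that $q^1-\varepsilon\ge p^1$ and no point of $X$ has its first coordinate in $(q^1-\varepsilon,q^1)$. Raise $z_3^1$ to $\max\{z_3^1,z^1\}$, which adds at most $z^1-q^1$. Then lower $z^1$ to $q^1-\varepsilon$, which saves $z^1-q^1+\varepsilon$.

Let $x\in X$ be covered by the old $z$ but not by the new one, so that $x^1\ge q^1$. If $x^3\le q^3$, then $x\le z_1$. If $x^3>q^3$, then $x^2<q^2$ because $X$ is nondominated, and the raised $z_3$ covers $x$. We have again obtained a shorter plan, a contradiction.
\end{proof}

In two objectives, a nondominated set is arranged along a path, and a target covers an interval of that path. We now describe the corresponding structure in three objectives.

Replace the coordinates of the points of $X$ by their ranks $1,\dots,k$, breaking ties arbitrarily. The set remains nondominated. Ranks are used only for the geometry below; $c$ and $D$ always refer to the original values. Let $V$ consist of $X$ and the three auxiliary points
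\[
s_1=(k+1,0,-1),\qquad s_2=(-1,k+1,0),\qquad s_3=(0,-1,k+1).
\]
Then $V$ is nondominated, and no two of its points agree in any coordinate.

\begin{definition}
A \emph{range} is a nonempty set of the form $R(z)=\{v\in V:v\le z\}$. The \emph{neighbor graph} $G$ of $X$ has vertex set $V$, and its edges are the ranges with two elements.
\end{definition}

The set of points of $X$ covered by one target, if nonempty, is a range. So is each $\{s_j\}$. A range $R$ equals $R(I_R)$, so it is determined by at most three of its points, namely those that attain the coordinates of $I_R$.

Let $\pi$ be the projection onto a plane along $(1,1,1)$. We identify $v\in V$ with $\pi(v)$ in drawings. Draw an edge $uv$ as the projection of its two \emph{half-edges}, the segments from $u$ and from $v$ to the \emph{bend} $u\vee v$. Put
\[
W=\{y\in\mathbb R^3: y\ge v\text{ for some }v\in V\},\qquad U(z)=\pi(\{y\in W:y\le z\}).
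\]

\begin{proposition}\label{prop:graph}
The following statements hold.

(a) If $y$ lies on a half-edge, $y'\in W$ and $\pi(y')=\pi(y)$, then $y'\ge y$.

(b) The drawing of $G$ is a plane triangulation.

(c) Every range induces a connected subgraph of $G$.

(d) For a range $R=R(z)$, the set $U(z)$ is star-shaped and contains the drawing of $G[R]$. If it contains a point of a half-edge starting at $u$, then $u\in R$, and it contains that half-edge from $u$ up to this point. In particular, it contains no vertex outside $R$.
\end{proposition}

\begin{proof}
(a) Let the edge be $uv$. If the claim fails, some $w\in V$ is strictly below $u\vee v$ in every coordinate. Then $w\in\{u,v\}$. But $u$ and $v$ each attain a coordinate of $u\vee v$.

(b) By (a), two points of half-edges with the same projection are equal. Suppose that $y$ lies on the half-edges from $u$ to $u\vee v$ and from $u'$ to $u'\vee v'$. Then $u'\le y\le u\vee v$, so $u'\in\{u,v\}$, and likewise $u\in\{u',v'\}$. If $u\ne u'$, these are the two halves of one edge and $y$ is its bend. If $u=u'$ and $y\ne u$, the segments have the same direction. One bend then covers the other, which forces $v=v'$. Hence the drawing is plane.

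For $u\in X$ and an objective $j$, consider the points of $V$ that are smaller than $u$ in both other objectives. They include $s_j$, and all of them exceed $u$ in objective $j$. The one with the least $j$th coordinate is adjacent to $u$. These $3k$ edges are distinct, since $u$ is the end that is larger in two objectives and $j$ is the remaining objective. The points $s_1,s_2,s_3$ are also pairwise adjacent. So $G$ has at least $3|V|-6$ edges and is a triangulation.

(c) Otherwise, choose $u,v$ in different components of $G[R]$ so that the coordinate sum of $u\vee v$ is least. They are not adjacent, so $u\vee v$ covers a third point $w$, and $w\in R$. Coordinates are distinct, so both $u\vee w$ and $v\vee w$ have a smaller sum. One of these two pairs lies in different components, a contradiction.

(d) The set $\{y\in W:y\le z\}$ is the union of the boxes $\{y:v\le y\le z\}$ with $v\in R$. This gives the first assertion. If $y$ is on a half-edge starting at $u$ and $\pi(y)\in U(z)$, then (a) gives $u\le y\le z$. This gives the rest.
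\end{proof}

\section{Calculating DoM in the Triobjective Case}

The algorithm has four steps. Step~1 is performed once. Steps~2--4 calculate $D(X)$ recursively, starting with $X=Q$ and using $D(\emptyset)=0$. Step~2 prepares short descriptions of ranges, Step~3 tries to remove one large range, and Step~4 tries to divide $X$ along a closed chain of ranges.

\medskip
\textit{Step} 1. Delete points of $Q$ until it is reduced.

\medskip
\textit{Step} 2. Construct the neighbor graph $G$ of $X$, and number its vertices as follows. By the theorem of Lipton and Tarjan \cite{LT}, any $S\subseteq V$ can be partitioned in polynomial time into a separator of at most $\sqrt{8|S|}$ vertices and two sets of at most $2|S|/3$ vertices with no edge between them. Starting with $S=V$, number the first set recursively, then the second set recursively, and then the separator.

\medskip
Every set $S$ in this recursion receives consecutive numbers. For a range $R$, let $\sigma(R)$ be the difference between the largest and smallest numbers in $R$, and let $\Delta(R)$ be the largest degree in $G$ of a vertex of $R$. Define the \emph{price} of $R$ by
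\[
\beta(R)=\log_2(2+\sigma(R))+\log_2(2+\Delta(R)).
\]

\begin{lemma}\label{lem:price}
If every vertex lies in at most nine of the ranges $R_1,\dots,R_g$, then $\sum_t\beta(R_t)^2=O(k)$.
\end{lemma}

\begin{proof}
Follow $R_t$ down the recursion until it first meets the separator of a set $S$. Since $R_t$ is connected, $R_t\subseteq S$ and so $\sigma(R_t)<|S|$. At most $9\sqrt{8|S|}$ ranges stop at $S$. For each integer $a\ge0$, the sets of the recursion with $(3/2)^a\le|S|<(3/2)^{a+1}$ are pairwise disjoint, so there are at most $|V|(2/3)^a$ of them. Therefore
\[
\sum_t\log_2^2(2+\sigma(R_t))=O\Big(k\sum_{a\ge0}(2/3)^{a/2}(a+1)^2\Big)=O(k).
\]
Also, $\sum_t\log_2^2(2+\Delta(R_t))\le9\sum_{v\in V}\log_2^2(2+\deg v)=O(k)$, because $G$ has $O(k)$ edges.
\end{proof}

\textit{Step} 3. For each range $R\subseteq X$ with $|R|\ge k/10$, calculate the candidate value $c(R)+D(X\setminus R)$.

\medskip
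For the last step, we regard $G$ as drawn on the sphere, so that every closed face is a disc.

\begin{definition}
A \emph{tour} is a cyclic sequence of faces $F_1,\dots,F_r$ of $G$, not necessarily distinct, together with a \emph{passage} from each $F_i$ to $F_{i+1}$. A passage is either

(i) an edge that lies on both faces, which has price $1$; or

(ii) a triple $(u,R,v)$, which has price $\beta(R)$, where $R$ is a range, $u\in R$ is a corner of $F_i$, and $v\in R$ is a corner of $F_{i+1}$.

\noindent The price of the tour is the sum of the prices of its passages.
\end{definition}

A tour determines a closed walk in the barycentric subdivision of $G$. A passage of type (i) goes from the center of $F_i$ through the bend of the edge to the center of $F_{i+1}$. A passage of type (ii) goes from the center of $F_i$ to $u$, along a fixed path in $G[R]$ to $v$, and then to the center of $F_{i+1}$.

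Let $Y$ be the set of points of $X$ that lie in no range of the tour. The walk avoids $Y$. It splits $Y$ into two classes $Y_0$ and $Y_1$, possibly empty: two points are in the same class if a generic arc between them crosses the walk an even number of times. This split is unchanged when the walk is deformed continuously in the complement of $Y$. It can be found in polynomial time by two-coloring the faces of the subdivision, with the color changing exactly across edges that are traversed an odd number of times.

\begin{lemma}\label{lem:list}
All tours of price at most $b$ can be listed in $2^{O(b)}k^{O(1)}$ time, using space polynomial in $b$ and $k$.
\end{lemma}

\begin{proof}
Describe $F_1$ with $O(\log(k+1))$ bits. Given $F_i$, a passage of type (i) and the face $F_{i+1}$ take $O(1)$ bits. For a passage $(u,R,v)$, first say which corner of $F_i$ is $u$. Next give the numbers of $v$ and of the at most three points that determine $R$, each as a difference from the number of $u$. Then give the position of $F_{i+1}$ among the faces around $v$. With a self-delimiting code for integers, this takes $O(\beta(R))$ bits. It remains to decode all strings of length $O(b+\log(k+1))$, discarding those that do not describe a tour of price at most $b$.
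\end{proof}

\textit{Step} 4. Let $C$ be a sufficiently large absolute constant. For each tour of price at most $C\sqrt k$ with $|Y_0|,|Y_1|\le9k/10$, calculate the candidate value
\begin{equation}\label{eq:candidate}
D(Y_0)+D(Y_1)+\sum_{\text{passages }(u,R,v)}c(R\cap X).
\end{equation}
Return the least candidate found in Steps 3 and 4.

\medskip
To prove that the returned value is $D(X)$, we need a separating curve of low price.

\begin{lemma}\label{lem:curve}
Let $H$ be a simple connected graph embedded in the sphere. Let its vertices have prices $b_v\ge0$, and nonnegative weights that sum to $k$ and are each less than $k/10$. Then some simple closed curve meets $H$ only in vertices, of total price at most $4(\sum_v b_v^2)^{1/2}$, and has weight at most $9k/10$ strictly on each side.
\end{lemma}

\begin{proof}
We follow \cite{HarPeled}. By Koebe's theorem \cite{Koebe}, the embedded graph is realized by discs in the plane with disjoint interiors, where adjacent vertices have tangent discs. Put the weights at the centers. A smallest closed disc containing weight at least $k/10$ has positive radius, and we normalize it to be the unit disc. The concentric disc of radius $2$ lies in nine squares of side $4/3$, and hence in nine discs of radius less than $1$. It therefore contains weight less than $9k/10$. So every concentric circle of radius $\rho\in[1,2]$ has weight at most $9k/10$ on each side.

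The radii $\rho\in[1,2]$ for which this circle meets the disc of $v$ form an interval, say of length $\ell_v$. The intersection of the disc of $v$ with the disc of radius $2$ contains a disc of diameter $\ell_v$. Comparing areas gives $\sum_v\ell_v^2\le16$. For uniformly random $\rho$, the expected price of the discs met is thus
\[
\sum_v b_v\ell_v\le4\Big(\sum_v b_v^2\Big)^{1/2}.
\]
Choose a circle of at most this price that avoids all tangency points. It does not lie inside a single disc, since the unit disc contains at least two centers. So it meets each disc in at most one arc. Shrink the discs slightly, join them by short edges through the former tangency points, and contract each disc to a point. This gives the required curve.
\end{proof}

\begin{theorem}\label{thm:correct}
The least candidate in Steps 3 and 4 equals $D(X)$.
\end{theorem}

\begin{proof}
Every candidate is at least $D(X)$ by Proposition~\ref{prop:basic}. We find one that is at most $D(X)$.

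Take an optimal plan for $X$. Let $R_1,\dots,R_g$ be the nonempty subsets of $X$ covered by its targets, together with $\{s_1\},\{s_2\},\{s_3\}$. Then
\begin{equation}\label{eq:opt}
\sum_{t=1}^g c(R_t\cap X)=D(X).
\end{equation}
By Theorem~\ref{thm:nine}, every vertex lies in at least one and at most nine of these ranges. If $|R_t\cap X|\ge k/10$ for some $t$, Step~3 gives the value $D(X)$. Assume from now on that there is no such $t$.

\smallskip
\emph{Disjoint territories.}
Put $\eta=1/(2g)$ and, in rank coordinates,
\[
z_t=I_{R_t}+t\eta(1,1,1),\qquad \varphi_t(y)=\min_j\,(z_t^j-y^j).
\]
Since $0<t\eta\le1/2$, we have $R(z_t)=R_t$. Let the \emph{territory} $T_t$ be the projection of the set of all $y\in W$ such that
\begin{equation}\label{eq:territory}
\varphi_t(y)\ge0\qquad\text{and}\qquad \varphi_t(y)\ge\varphi_s(y)+\eta\quad\text{for all }s\ne t .
\end{equation}
It is a compact polygonal subset of $U(z_t)$, so $T_t\cap V\subseteq R_t$. The territories are pairwise disjoint, because $\varphi_t-\varphi_s$ is constant along the fibers of $\pi$. At a vertex $v$, we have $\varphi_t(v)\in t\eta+\mathbb Z$. These values differ pairwise by at least $\eta$, and the largest is nonnegative. Hence every vertex lies in a territory.

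Each nonempty $T_t$ is star-shaped about $\pi(z_t)$. Indeed, let $y\in W$ satisfy \eqref{eq:territory}, and let $y'=y+\theta(z_t-y)$ with $0\le\theta\le1$. Every coordinate increases by at least $\theta\varphi_t(y)\ge0$. Thus $y'\in W$ and
\[
\varphi_t(y')=(1-\theta)\varphi_t(y),\qquad \varphi_s(y')\le\varphi_s(y)-\theta\varphi_t(y),
\]
so $y'$ satisfies \eqref{eq:territory}. We keep only the territories that contain a vertex.

Now let $y$ vary on a half-edge starting at $u$. By Proposition~\ref{prop:graph}(a), $\pi(y)\in T_t$ if and only if $y$ itself satisfies \eqref{eq:territory}. If $u\notin R_s$, then $\varphi_s(y)\le\varphi_s(u)\le-1/2\le-\eta$. In that case $T_s$ misses the half-edge, and the inequality with index $s$ in \eqref{eq:territory} is redundant. At most nine indices remain. Membership in the territories is therefore decided by the signs of $O(1)$ affine functions of $y$, and the territories meet the half-edge in $O(1)$ closed intervals in total.

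It follows that the part of the drawing of $G$ outside the territories consists of $O(k)$ open arcs, which we call \emph{gaps}. Each gap lies in one edge and has both ends in territories.

\smallskip
\emph{A separating curve.}
Place two new vertices in every gap, and contract each territory to a vertex. The territories are disjoint contractible polygonal sets, so we obtain a simple connected graph $H$ embedded in the sphere. Give $T_t$ weight $|T_t\cap X|<k/10$ and price $\beta(R_t)$. Give each gap vertex weight $0$ and price $1$. The weights sum to $k$, and the squared prices sum to $O(k)$ by Lemma~\ref{lem:price}.

Lemma~\ref{lem:curve} now gives a curve of price at most $C\sqrt k$, for an absolute constant $C$. It visits at least one vertex, because $H$ is connected and cannot lie wholly on one side.

Undo the contractions. The curve arrives at a contracted vertex in an angle between consecutive gaps, so it can be made to land on the territory without first touching the drawing of $G$. The same holds on leaving. Join the two landing points inside the territory, and call the resulting closed curve $\gamma$. It avoids the unvisited territories, and its crossing parity divides them into the same two sides as before. Between consecutive visits to vertices of $H$, it avoids the drawing of $G$, and so stays in one face of $G$. Let these faces be $F_1,\dots,F_r$.

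\smallskip
\emph{From the curve to a tour.}
Let $Y$ be $X$ minus the ranges of the visited territories. A visit to a gap vertex gives a passage of type (i); we slide the point of contact along its edge to the bend.

Suppose that $\gamma$ enters $T_t$ from $F_i$. From the landing point, follow a path in $T_t$ towards a vertex until the boundary of $F_i$ is first reached. Then follow the half-edge just reached to its start $u$. By Proposition~\ref{prop:graph}(d), $u\in R_t$, and the whole path lies in $U(z_t)\cap\overline{F_i}$, which is disjoint from $Y$. Insert this path and its reverse into $\gamma$. Do the same where $\gamma$ leaves $T_t$, obtaining a corner $v\in R_t$ of $F_{i+1}$. This gives the passage $(u,R_t,v)$.

We have defined a tour of price at most $C\sqrt k$. The piece of the curve between the two corners of a passage $(u,R_t,v)$ lies in $U(z_t)$. This set is simply connected, avoids $Y$ and contains $G[R_t]$, so the piece can be deformed to the fixed path from $u$ to $v$. Every other piece lies in some $\overline{F_i}\setminus Y$, a closed disc with at most three boundary points removed. It can be deformed there to the route through the center of $F_i$. Hence the tour splits $Y$ in the same way as $\gamma$.

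Every point of $Y$ lies in an unvisited territory. So $Y_0$ is contained in the territories on one side of $\gamma$, and $Y_1$ in those on the other side. In particular, $|Y_0|,|Y_1|\le9k/10$. Moreover, each $D(Y_i)$ is at most the sum of $c(R_t\cap X)$ over the territories on its side. By \eqref{eq:opt}, the candidate \eqref{eq:candidate} is at most $D(X)$.
\end{proof}

It remains to bound the running time.

\begin{theorem}\label{thm:time}
For three objectives, $D(P,Q)$ and an optimal placement of $P$ can be calculated deterministically in $2^{O(\sqrt{|Q|})}|P|$ time and polynomial space.
\end{theorem}

\begin{proof}
Correctness follows from Theorem~\ref{thm:correct} by induction on $|X|$. Step~1 takes $O(l(n+l))$ time. On a set of $k$ points, Step~3 has at most $k^3$ candidates, and Step~4 has $2^{O(\sqrt k)}$ by Lemma~\ref{lem:list}. Each candidate needs $nk^{O(1)}$ operations and at most two recursive calls, on at most $9k/10$ points each. Since $\sum_{a\ge0}\sqrt{(9/10)^a l}=O(\sqrt l)$, the total time is $2^{O(\sqrt l)}n$. The candidates are processed one at a time, so the space is polynomial. Recording the best choices gives an optimal plan, and merging moves with the same origin gives the placement.
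\end{proof}

When the neighbor graph resembles a tree, Theorem~\ref{thm:nine} gives polynomial time.

\begin{corollary}
If the neighbor graph of the reduced set $Q$ has treewidth $w$, then $D(P,Q)$ can be calculated in $n(l+1)^{O(w)}$ time.
\end{corollary}

\begin{proof}
Compute a tree decomposition of width $O(w)$, which takes $2^{O(w)}l^{O(1)}$ time \cite[Chapter~7]{Cygan}. A state of a bag $B$ is a family of at most $9|B|$ ranges contained in $Q$ that all meet $B$ and together contain $B\cap Q$. Require the states of adjacent bags to agree on the ranges that meet both bags. By Proposition~\ref{prop:graph}(c), the bags that meet a range $R$ form a subtree, so $R$ is chosen in all of them or in none. Root the decomposition and charge $c(R)$ at the top of this subtree. Consistent states describe a cover of $Q$, and by Theorem~\ref{thm:nine} an optimal plan gives consistent states. Dynamic programming over the $(l+1)^{O(w)}$ states per bag finds the cheapest choice.
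\end{proof}

For example, suppose that $Q$ can be ordered so that every objective is monotone. This holds for biobjective data, with a constant third objective, and for points on a monotone curve. If ties are broken along this order, then $G[Q]$ is a path and $w\le4$, whatever $P$ is.

\section{Lower Bounds}

In this section, we reduce from vertex cover. For a graph $\Gamma$ with $\nu$ vertices and $\mu\ge1$ edges, let $\tau(\Gamma)$ be the least size of a vertex cover. We use three known facts.
\begin{itemize}
\item Calculating $\tau$ is NP-hard for planar graphs \cite{GJS}, and under ETH it cannot be done for them in $2^{o(\sqrt\nu)}$ time \cite[Chapter~14]{Cygan}.
\item Under ETH, $\tau$ cannot be calculated for general graphs in $2^{o(\nu+\mu)}$ time \cite[Chapter~14]{Cygan}.
\item For some $\delta>0$, estimating $\tau$ within a factor $1+\delta$ is NP-hard for graphs of maximum degree three \cite{CC}.
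\end{itemize}
Both reductions use the following lemma, in which $e_i$ is the $i$th unit vector.

\begin{lemma}\label{lem:encode}
Suppose that for every $q\in Q$ there are distinct $p,p'\in P$ and objectives $i,i'$ with $(q-p)^+=e_i$ and $(q-p')^+=e_{i'}$, while $d(p'',q)\ge|Q|$ for every other $p''\in P$. Let $K$ be the graph that has, for each $q$, an edge between the nodes $(p,i)$ and $(p',i')$. Then $D(P,Q)=\tau(K)$.
\end{lemma}

\begin{proof}
For each node $(p,i)$ of a minimum vertex cover, raise $p^i$ by one. This covers $Q$, so $D(P,Q)\le\tau(K)\le|Q|$. Conversely, in a placement of total length less than $|Q|$, each $q$ is covered by one of its two designated points. The nodes $(p,i)$ for which $p^i$ has risen by at least one then form a vertex cover of $K$. So the length is at least $\tau(K)$.
\end{proof}

\subsection{Three Objectives}

\begin{theorem}\label{thm:three}
For three objectives, deciding whether $D(P,Q)$ is at most a given number is NP-complete, even for integer coordinates of absolute value $O(N^2)$. Under ETH, such instances cannot be solved in $2^{o(\sqrt N)}$ time.
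\end{theorem}

\begin{proof}
Membership in NP follows from Proposition~\ref{prop:basic}, with a partition of $Q$ as the certificate.

Let $\Gamma$ be planar. By Schnyder's theorem \cite{Schnyder89,Schnyder90}, its vertices can be identified in polynomial time with a nondominated set in $\{1,\dots,\nu\}^3$ such that no two vertices agree in a coordinate and, for every edge $uv$, only $u$ and $v$ cover $u\wedge v$.

Let $u$ be a vertex and $h$ an objective, and write $i=h+1$ and $j=h+2$ cyclically. Among the vertices that exceed $u$ in both objectives $i$ and $j$, call the one with the largest $h$th coordinate the \emph{parent} of $(u,h)$. The \emph{foot} $f(u,h)$ is obtained from $u$ by replacing $u^h$ with the $h$th coordinate of the parent, or with $0$ if there is no parent. In both cases $f(u,h)^h<u^h$. Feet have the following properties.

\smallskip
(F1) \emph{Only $u$ and the parent of $(u,h)$ cover $f(u,h)$.} This follows from the choice of the parent, since coordinates are distinct.

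(F2) \emph{If $(u',h')\ne(u,h)$, then $f(u,h)$ does not cover $f(u',h')$.} Suppose that it does. Then $u$ covers $f(u',h')$. We cannot have $u=u'$, because then $f(u',h')^h=u^h$. By (F1), $u$ is the parent of $(u',h')$. Thus $f(u',h')^{h'}=u^{h'}$, which forces $h'\ne h$. Now $f(u,h)^h\ge(u')^h\ge1$, so $(u,h)$ has a parent. This parent covers $f(u',h')$, and hence is $u'$. So each of $u,u'$ exceeds the other in two objectives, which is impossible.

(F3) \emph{Each edge can be written uniquely as $uv$ with $v$ the parent of a pair $(u,h)$.} Let $u$ be the end that is larger in exactly one objective, and let $h$ be that objective. The parent of $(u,h)$ exists and covers $u\wedge v$, so it is $v$. We say that $f(u,h)$ \emph{carries} the edge.

\smallskip
Put $M=4\nu+3\mu$. The set $P$ contains $p_u=4Mu$ for every vertex $u$. At each foot $f=f(u,h)$, we describe points by their offsets from $4Mf$, listing the objectives in the order $i,j,h$. Add to $P$ the two points
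\[
x=x_{u,h}:\ (M,M,M),\qquad y=y_{u,h}:\ (2M,-M,2M).
\]
The offset of $p_u$ has the form $(0,0,*)$. If there is a parent $v$, the offset of $p_v$ has the form $(*,*,0)$. Each $*$ is at least $4M$.

Add to $Q$ the first two points in the table below if $h\in\{1,2\}$, and the last three if $f$ carries an edge. Then $|Q|=M$. The entries are the vectors $(q-p)^+$.
\[
\begin{array}{c|cccc}
\text{offset of }q & p=p_u & p=x & p=y & p=p_v\\ \hline
(1,\,0,\,M+1) & e_i & e_h & Me_j & (M+1)e_h\\
(0,\,1,\,M+1) & e_j & e_h & (M+1)e_j & (M+1)e_h\\ \hline
(1,\,1-M,\,2M) & e_i & Me_h & e_j & 2Me_h\\
(M+1,\,1-M,\,M) & (M+1)e_i & e_i & e_j & Me_h\\
(M+1,\,0,\,1) & (M+1)e_i & e_i & Me_j & e_h
\end{array}
\]
By (F1) and (F2), every other $p\in P$ belongs to a vertex or foot that is smaller than $f$ by at least one in some objective. The offsets of $x$, $y$ and $q$ have all their entries in $[-M,2M]$. Hence $d(p,q)\ge4M-3M=M$, and Lemma~\ref{lem:encode} applies.

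For each vertex $u$, the graph $K$ contains the five-node path
\[
(p_u,2),\ (x_{u,1},1),\ (p_u,3),\ (x_{u,2},2),\ (p_u,1).
\]
For each edge $uv$, it contains the path $(p_u,i),(y,j),(x,i),(p_v,h)$, whose two inner nodes occur nowhere else. There are no other edges. We claim that
\[
D(P,Q)=\tau(K)=\tau(\Gamma)+2\nu+\mu .
\]

Given a vertex cover of $\Gamma$, take the three nodes $(p_u,\cdot)$ if $u$ is in the cover, and the other two nodes of its path if it is not. Every edge path then has a chosen end, and one inner node completes its cover. This proves the upper bound.

Conversely, take a vertex cover of $K$. Call $u$ \emph{selected} if at least three nodes of its path are chosen. If $u$ is not selected, exactly the second and fourth nodes are chosen. Every edge path has a chosen inner node, and it has two if neither end of the edge is selected. So the cover has at least $2\nu+\mu+a+b$ nodes, where $a$ counts the selected vertices and $b$ counts the edges with no selected end. Since $a+b\ge\tau(\Gamma)$, the claim follows.

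Finally, $N=11\nu+3\mu=O(\nu)$, and all coordinates have absolute value $O(\nu^2)$. The theorem follows from the first fact on vertex cover.
\end{proof}

\subsection{Four or More Objectives}

With a fourth objective, the encoded graph need not be planar.

\begin{theorem}\label{thm:four}
For every fixed $m\ge4$, DoM can be calculated in $O(3^l n)$ time, but under ETH not in $2^{o(N)}$ time. Moreover, there is an absolute constant $\varepsilon>0$ such that approximating DoM within a factor $1+\varepsilon$ is NP-hard. Both lower bounds hold for integer coordinates of absolute value $O(N^2)$.
\end{theorem}

\begin{proof}
For the upper bound, tabulate $c$ and use the standard subset recurrence
\[
D(X)=\min_{\emptyset\ne R\subseteq X}\big(c(R)+D(X\setminus R)\big).
\]

For the lower bounds, it suffices to take $m=4$, since further objectives can be set to zero. Let $\Gamma$ have vertices $1,\dots,\nu$. Put $M=3\mu$ and $B=M(\nu+2\mu)+1$. Let $P$ consist of
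\[
a_s=(Ms,-Ms,B,B)\quad(1\le s\le2\mu),\qquad b_v=(B,B,Mv,-Mv)\quad(1\le v\le\nu).
\]
For the $t$th edge $uv$, put $s=2t-1$ and add the following three points to $Q$.
\[
\begin{array}{l|l}
\text{point }q & \text{edge of }K\\ \hline
(Ms+1,\ -Ms,\ Mu+1,\ -Mu) & (b_u,3),\ (a_s,1)\\
(Ms+1,\ 1-M(s+1),\ B,\ B) & (a_s,1),\ (a_{s+1},2)\\
(M(s+1),\ 1-M(s+1),\ Mv+1,\ -Mv) & (a_{s+1},2),\ (b_v,3)
\end{array}
\]
In each row, the two named points fall short of $q$ only in the named objectives, and by exactly one. Every other $a_r$ falls short by at least $M$ in objective 1 or 2. Every other $b_w$ falls short by at least $M$ in objective 3 or 4. As $|Q|=M$, Lemma~\ref{lem:encode} applies.

The graph $K$ is $\Gamma$ with each edge subdivided twice. Counting inner nodes as in the previous proof gives $D(P,Q)=\tau(\Gamma)+\mu$. Since $N=\nu+5\mu$, the second fact on vertex cover gives the ETH bound.

If $\Gamma$ has maximum degree three, then $\mu\le3\tau(\Gamma)$ and so $D(P,Q)\le4\tau(\Gamma)$. Take any number between $D(P,Q)$ and $(1+\delta/4)D(P,Q)$. Subtracting $\mu$ gives a number between $\tau(\Gamma)$ and $(1+\delta)\tau(\Gamma)$. The third fact proves the last claim with $\varepsilon=\delta/4$.
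\end{proof}

\section{Conclusions}

Together with the biobjective algorithm of Li and Yao, our results give the worst-case complexity of DoM for every fixed number of objectives. Two objectives take $O(N\log N)$ time. Under ETH, the best exponent has order $\sqrt N$ for three objectives and order $N$ for four or more. The triobjective algorithm combines the planarity of the neighbor graph with the bounded overlap of optimal moves.

We have not optimized the constant in the exponent or implemented the algorithm, and we do not claim that it is faster than mixed-integer programming on sets of the usual size. Theorem~\ref{thm:nine} holds for every optimal plan, so it can also be imposed as a constraint in triobjective integer programs. Whether this helps in practice is a question for experiments.

\begin{thebibliography}{99}
\small

\bibitem{deBerg} M. de Berg, H. L. Bodlaender, S. Kisfaludi-Bak, D. Marx and T. C. van der Zanden. A framework for exponential-time-hypothesis-tight algorithms and lower bounds in geometric intersection graphs. \emph{SIAM J. Comput.} 49, 2020.

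\bibitem{BCE} K. Bringmann, S. Cabello and M. T. M. Emmerich. Maximum volume subset selection for anchored boxes. \emph{Proc. SoCG}, 2017.

\bibitem{CC} M. Chleb\'ik and J. Chleb\'ikov\'a. Complexity of approximating bounded variants of optimization problems. \emph{Theoret. Comput. Sci.} 354, 2006.

\bibitem{Cygan} M. Cygan, F. V. Fomin, \L. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk and S. Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.

\bibitem{Djidjev} H. N. Djidjev. Partitioning planar graphs with vertex costs: algorithms and applications. \emph{Algorithmica} 28, 2000.

\bibitem{EFKU} W. Evans, S. Felsner, S. G. Kobourov and T. Ueckerdt. Graphs admitting $d$-realizers: spanning-tree-decompositions and box-representations. \emph{Proc. EuroCG}, 2014.

\bibitem{GJS} M. R. Garey, D. S. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoret. Comput. Sci.} 1, 1976.

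\bibitem{HarPeled} S. Har-Peled. A simple proof of the existence of a planar separator. arXiv:1105.0103.

\bibitem{Koebe} P. Koebe. Kontaktprobleme der konformen Abbildung. \emph{Ber. S\"achs. Akad. Wiss. Leipzig, Math.-Phys. Kl.} 88, 1936.

\bibitem{LiYao} M. Li and X. Yao. Dominance move: a measure of comparing solution sets in multiobjective optimization. arXiv:1702.00477, 2017.

\bibitem{LT} R. J. Lipton and R. E. Tarjan. A separator theorem for planar graphs. \emph{SIAM J. Appl. Math.} 36, 1979.

\bibitem{Assign} C. L. V. Lopes, F. V. C. Martins and E. F. Wanner. An assignment problem formulation for dominance move indicator. arXiv:2002.10842, 2020.

\bibitem{MIP} C. L. V. Lopes, F. V. C. Martins, E. F. Wanner and K. Deb. Analyzing dominance move (MIP-DoM) indicator for multi- and many-objective optimization. arXiv:2012.11557, 2020.

\bibitem{Approx} C. L. V. Lopes, F. V. C. Martins, E. F. Wanner and K. Deb. A computationally fast but approximate MIP-DoM calculation for multi-objective optimization. \emph{GECCO}, 2022.

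\bibitem{Compact} C. L. V. Lopes, F. V. C. Martins, E. F. Wanner and K. Deb. A fast dominance move calculation using mixed-integer programming for many-objective optimization. \emph{IEEE Trans. Evol. Comput.}, 2026. doi:10.1109/TEVC.2026.3673109.

\bibitem{MP} D. Marx and M. Pilipczuk. Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. \emph{Proc. ESA}, 2015.

\bibitem{MTTV} G. L. Miller, S.-H. Teng, W. Thurston and S. A. Vavasis. Separators for sphere-packings and nearest neighbor graphs. \emph{J. ACM} 44, 1997.

\bibitem{MRR} N. H. Mustafa, R. Raman and S. Ray. QPTAS for geometric set-cover problems via optimal separators. arXiv:1403.0835, 2014.

\bibitem{Schnyder89} W. Schnyder. Planar graphs and poset dimension. \emph{Order} 5, 1989.

\bibitem{Schnyder90} W. Schnyder. Embedding planar graphs on the grid. \emph{Proc. SODA}, 1990.

\bibitem{Zitzler} E. Zitzler, L. Thiele, M. Laumanns, C. M. Fonseca and V. Grunert da Fonseca. Performance assessment of multiobjective optimizers: an analysis and review. \emph{IEEE Trans. Evol. Comput.} 7, 2003.

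\end{thebibliography}

\end{document}
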